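# Optimal Integer-Weighted Coresets for Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The E²GCL framework of Li, Di, Chen and Zhou trains a graph contrastive model on $k$ of the $n$ nodes, with integer weights that sum to $n$. Its main theorem bounds the gradient error of a linearized encoder, but the bound contains a term that no choice of nodes or budget reduces. We determine the optimal guarantee. For every accuracy, every spectrum of the view covariance, and every $n$ at least the feature dimension $d$, we give a formula for the worst-case number of nodes needed, tight up to universal constants. The formula has a spectral term, which can be polynomially smaller than earlier covariance-coreset bounds, and a logarithmic term, which is the price of integer weights. Under the original hypothesis alone, with view radius $\epsilon$, the optimal error has order $\epsilon^2/\sqrt k$ for $k\lesssim d$ and $\epsilon^2\sqrt d/k$ for $d\lesssim k\lesssim d^2$. It then drops to $\epsilon^2(\sqrt d/n)\,2^{-\Theta(k/d^2)}$. The general upper bound is existential. For large $n$, it is attained in polynomial time.**

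***Index Terms*—Graph Contrastive Learning, Coreset Selection, Discrepancy**

## I. Introduction

Graph contrastive learning trains an encoder to give similar representations to two views of the same node. To save training time, E²GCL [1] replaces the node set by a small subset with integer weights. The goal, Eq. (8) of [1], is to preserve the full gradient for all parameter values at once.

Theorem 1 of [1] bounds the difference between the gradients of two nodes by a multiple of their feature distance plus a fixed term. This leads to a clustering objective, for which Theorem 3 of [1] states the ratio of stochastic greedy [3]. Three issues remain in this approach and in the wider literature: *non-vanishing error*, *coarse spectral dependence*, and *non-integer weights*.

First, the fixed term in [1] is larger than the error of an arbitrary weighted subset. Second, sharper coreset bounds for covariance matrices use only a few summary statistics, such as the dimension, the trace and the largest eigenvalue. Third, the tools that preserve linear statistics exactly produce real weights, and rounding these weights can destroy their accuracy. Tab. I lists the known sizes.

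**TABLE I:** Nodes needed for operator-norm error $\eta\le\mu_1$. Each node has a positive semidefinite $d\times d$ matrix of trace at most $\rho$, and their mean has eigenvalues $\mu_1\ge\dots\ge\mu_d$.

| Result | Number of nodes | Weights |
|---|---|---|
| E²GCL [1] | no guarantee for small $\eta$ | integer |
| Carathéodory's theorem | $O(d^2)$ | real |
| Karnin and Liberty [4], rank one | $O(\rho\sqrt d/\eta)$ | equal |
| Cohen, Nelson and Woodruff [6], rank one | $O(\mu_1\sum_j\mu_j/\eta^2)$ | real |
| Kadison–Singer halving [7], rank one | $O(\rho\mu_1/\eta^2)$ | equal |
| **This paper, any rank** | $\Theta(\min\{n,\Phi\})$, see (4) | **integer, sum $n$** |

Our contributions are as follows.

- We characterize the worst-case budget in Eq. (8) of [1] for every spectrum, up to universal constants (Theorem 1). The upper bound holds for fixed or random views, and the lower bound holds already for fixed views.
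- We derive the optimal replacement for Theorem 1 of [1] under its own hypothesis (Corollary 1).
- We identify the cost of integrality. On one spectrum, the bounds of Tab. I give $d^{3/2}$ or $d^2$, whereas the answer is $\Theta(\min\{n,\,d\log(2+d^3/n^2)\})$.
- We give a polynomial-time selector of optimal size for large $n$ (Theorem 2).

## II. Preliminary and Related Works

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Logarithms have base 2, and $\log_+x=\max\{0,\log x\}$. We write $\|\cdot\|$ for the operator norm and $\circ$ for the coordinatewise product. PSD means positive semidefinite.

### A. Graph Contrastive Learning

We use the model of [1, Theorem 1]. Let $V$ be the set of $n$ nodes. Node $v$ has an aggregated feature row $\mathbf r_v=(\mathbf A_n^L\mathbf X)[v]\in\mathbb R^d$. Its two views have aggregated features $\hat{\mathbf r}_v$ and $\tilde{\mathbf r}_v$, each within distance $\epsilon$ of $\mathbf r_v$. The loss is
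$$l_v(\theta)=\mathbb E\|(\hat{\mathbf r}_v-\tilde{\mathbf r}_v)\theta\|_2^2=\operatorname{tr}(\theta^\top P_v\theta),\qquad P_v=\mathbb E\,(\hat{\mathbf r}_v-\tilde{\mathbf r}_v)^\top(\hat{\mathbf r}_v-\tilde{\mathbf r}_v).$$
The expectation is over the view generator, and fixed views are a special case. Each $P_v$ is PSD with trace at most $\rho=4\epsilon^2$. Put
$$P(x)=\frac1n\sum_vx_vP_v,\qquad M=P(\mathbf 1).$$

We take the parameter set to be the unit ball, since errors scale linearly with its radius. As $\nabla l_v=2P_v\theta$, weights $\lambda$ have gradient error
$$\max_{\|\theta\|_F\le1}\Big\|\frac1n\sum_v(\lambda_v-1)\nabla l_v(\theta)\Big\|_F=2\,\|P(\lambda)-M\|.\tag{1}$$
The identity also holds with operator norms in place of the two Frobenius norms.

In this normalization, Theorem 1 of [1] reads
$$\|\nabla l_v-\nabla l_u\|\le8\epsilon\|\mathbf r_v-\mathbf r_u\|+32\epsilon^2 .$$
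However, the left side never exceeds $8\epsilon^2$. Solving the clustering problem exactly does not help either. Given any $k$ selected nodes, let their two views coincide, and let the views of every other node be $\mathbf r_v\pm\epsilon e_1$. Then (1) equals $8\epsilon^2(1-k/n)$. We therefore select nodes using the matrices $P_v$.

### B. Coreset Selection

Gradient matching through a facility-location objective is due to Mirzasoleiman, Bilmes and Leskovec [2]. By (1), our problem is instead one of matrix sparsification.

The closest bounds are those of Karnin and Liberty [4] and of Cohen, Nelson and Woodruff [6]. The latter extend the barrier method of Batson, Spielman and Srivastava [5], and they also use spectral blocks with different accuracies. Equal weights are available through the Kadison–Singer theorem [7], which now has polynomial-time versions [8].

Reis and Rothvoss [9] used barriers to study the Gaussian measure of the set of low-error colorings. Measure and volume bounds exponential in the number of matrices appear in [10], [11]. Sparsification with exact linear constraints and real weights is developed in [10], [12], [13]. Our Lemma 1 uses the same kind of barrier, and has an exponent independent of the number of matrices.

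For integer weights, Eisenbrand and Shmonin [14] introduced the pigeonhole exchange that reduces the support of a solution. Kuhlmann, Oertel and Weismantel [15] study approximate solutions whose error decays exponentially with the support. We combine this exchange with the partial-coloring argument of Giannopoulos [16].

### C. Gaussian Measure

Let $\gamma$ be the standard Gaussian measure, and let $K,K'\subseteq\mathbb R^m$ be closed, convex and symmetric. We use four standard facts.

- **(G1)** $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$. This is Royen's correlation inequality [17].
- **(G2)** For a subspace $F$ with standard Gaussian measure $\gamma_F$, we have $\gamma_F(K\cap F)\ge\gamma(K)$.
- **(G3)** $\gamma(s+K)\ge e^{-\|s\|_2^2/2}\gamma(K)$.
- **(G4)** $\operatorname{vol}K\ge\gamma(K)$. If $K\subseteq[-1,1]^m$, then $\gamma(K)\ge(2\pi e)^{-m/2}\operatorname{vol}K$.

## III. Node Selector

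### A. Gradient Coreset Selection Problem

A *spectrum* is a nonincreasing vector in $\mathbb R^d_{\ge0}$. A matrix has *spectrum at most $\mu$* if its $j$-th largest eigenvalue is at most $\mu_j$ for every $j$.

**Definition 1** (Gradient Coreset Selection Problem)**.** *Consider families of $n$ PSD matrices $P_v$, each of trace at most $\rho$, whose mean $M$ has spectrum at most $\mu$. Let $\mathcal K(n,\mu,\rho,\eta)$ be the least $k$ such that every such family has weights*
$$\lambda\in\mathbb Z_{\ge0}^V,\qquad\sum_v\lambda_v=n,\qquad|\operatorname{supp}\lambda|\le k,\qquad\|P(\lambda)-M\|\le\eta .$$

Define
$$H(\mu,\eta)=\sum_{j=1}^d\ \max_{i\le j}\ \min\Big\{i,\frac{\mu_i\mu_j}{\eta^2}\Big\},\tag{2}$$
$$\Lambda(\nu,\eta)=\sum_{i\le j}\log_+\frac{\nu_i\nu_j}{i\,\eta^2}.\tag{3}$$
Call a spectrum $\nu$ *admissible* if $\nu\le\mu$ coordinatewise and $\sum_j\nu_j\le\rho H(\mu,\eta)/n$. Set
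$$\Phi=H(\mu,\eta)+\max_{\nu\text{ admissible}}\Lambda(\nu,\eta).\tag{4}$$
Roughly, $H$ counts the entries of $M$ that must be controlled. An admissible spectrum is one that $H$ nodes of weight one can carry, and $\Lambda$ counts the bits needed to describe the contribution of these nodes.

**Theorem 1.** *There are universal constants $c,C>0$ with the following properties.*

*(a) If $0<\eta\le\mu_1$, then $\mathcal K(n,\mu,\rho,\eta)\le\min\{n,C\Phi\}$.*

*(b) If $n\ge d$ and $\sum_j\mu_j\le\rho$, then $\mathcal K(n,\mu,\rho,\eta)\ge c\min\{n,\Phi\}$ for every $\eta>0$. This holds already for matrices that come from fixed views in the model of Sec. II-A.*

The condition $\eta\le\mu_1$ says that the tolerated error does not exceed the size of the full gradient. We prove (a) in Sec. III-C and (b) in Sec. IV.

All quantities are unchanged when the matrices, $\mu$, $\rho$ and $\eta$ are scaled together. The function $H$ is continuous, nondecreasing in $\mu$, and tends to zero as $\eta\to\infty$. Moreover,
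$$H(\mu,\eta)\le H(\mu,\eta/t)\le t^2H(\mu,\eta)\qquad(t\ge1).\tag{5}$$
We also need
$$\sum_{l\ge0}H(\nu,2^l\eta)\le4H(\nu,\eta)+\Lambda(\nu,\eta).\tag{6}$$

To prove (6), take $\eta=1$, fix $j$, and let $h_j(l)$ be the $j$-th term of $H(\nu,2^l)$. Let $r(l)$ count the indices $i\le j$ with $\nu_i\nu_j\ge4^li$. These indices form an initial segment, so $r(l)\le h_j(l)\le r(l)+1$.

The levels with $r(l)\ge1$ contribute at most
$$2\sum_lr(l)\le2r(0)+\sum_{i\le j}\log_+(\nu_i\nu_j/i).$$
At the other levels, $h_j(l)=4^{-l}\nu_1\nu_j<1$, and these terms sum to at most $\frac43\min\{1,\nu_1\nu_j\}\le\frac43h_j(0)$. Summing over $j$ gives (6).

### B. Theoretical Analysis

We first bound the probability that a Gaussian combination of PSD matrices is small.

**Lemma 1.** *Let $B_1,\dots,B_m$ be PSD with sum $B$. Let $\sigma\ge\max\{1,\|B\|\}$ and $T=\sigma\operatorname{tr}B$. Then*
$$\gamma\Big\{x:\Big\|\sum_vx_vB_v\Big\|\le5\Big\}\ge\tfrac12e^{-CT}.$$

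*Proof.* Assume $T>0$. Put $D_v=B_v\oplus B_v$, $D=\sum_vD_v$ and $J=I\oplus(-I)$.

We reveal the coordinates of $x$ one at a time, in an adaptive order. Let $E$ be the sum of $x_vJD_v$ over the revealed coordinates. We maintain a barrier $u>\lambda_{\max}(E)$ and the potential
$$\psi=\operatorname{tr}\big(D(uI-E)^{-1}\big).$$
Initially $E=0$, $u=1$ and $\psi=\psi_0=\operatorname{tr}D$. Put $A=8\sigma\psi_0=16T$.

Each index will be chosen using only earlier values. Hence the revealed values, in order, are independent standard Gaussians. Let $\mathcal G$ be the event that, for each $j$, the value revealed when $j$ coordinates remain has absolute value at most $j/A$. Then
$$-\ln\Pr(\mathcal G)\le A\int_0^\infty-\ln\gamma([-z,z])\,dz\le CT.$$
Conditioned on $\mathcal G$, the values are independent and symmetric, with variances at most $\min\{1,j^2/A^2\}$. We work under this conditioning.

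Suppose that $j$ coordinates remain and $\psi\le2\psi_0$. Raise $u$ by $\delta_j=2A\min\{j^{-2},A^{-2}\}$. With the new $u$, put $Y=(uI-E)^{-1}$ and $g=\operatorname{tr}(DY^2)$. By convexity in $u$, this step lowers $\psi$ by at least $\delta_jg$.

Define $a_v=\operatorname{tr}(YDYD_v)$ and $b_v=\operatorname{tr}(YD_v)$. These numbers are nonnegative, with $\sum_va_v\le\sigma g$ and $\sum_vb_v\le2\psi_0$. Averaging $a_v/(\sigma g)+b_v/(2\psi_0)$ over the remaining indices gives one with
$$a_v\le2\sigma g/j,\qquad b_v\le4\psi_0/j.$$
Reveal its value $x_v$. The matrix $X=x_vY^{1/2}JD_vY^{1/2}$ has norm at most $|x_v|b_v\le1/2$. Thus the barrier stays valid, and $(I-X)^{-1}\preceq I+X+2X^2$.

The matrix $J$ commutes with $Y$ and $D_v$, and $D_vYD_v\preceq b_vD_v$. So the potential rises by at most
$$x_v\operatorname{tr}(DYJD_vY)+2x_v^2a_vb_v .$$
The expectation of this expression is at most $2\min\{1,j^2/A^2\}\,Ag/j^2=\delta_jg$.

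Therefore $\psi$, stopped when it first exceeds $2\psi_0$, is a nonnegative supermartingale. If it stops, reveal the remaining coordinates in any order. With probability at least $1/2$ it never stops, and then
$$\Big\|\sum_vx_vB_v\Big\|=\lambda_{\max}(E)<1+\sum_j\delta_j\le1+2A\int_0^\infty\min\{z^{-2},A^{-2}\}\,dz=5.\qquad\square$$

Next, we split the error into a few entries that will be preserved exactly and a remainder that Lemma 1 controls.

**Lemma 2.** *Let $M$ be PSD with spectrum at most $\mu$, where $\mu_1\ge1$, and put $H=H(\mu,1)$. There are a set $Z$ of at most $H$ linear functionals and a seminorm $N$, both on symmetric matrices, with the following properties.*

*(a) If all functionals in $Z$ vanish on $E$, then $\|E\|\le3N(E)$.*

*(b) Let $Q_v$ be PSD matrices whose sum $Q$ satisfies $Q\preceq M$ or $N(Q-M)\le1$. Then, for $0<\xi\le1$,*
$$\gamma\Big\{x:N\Big(\sum_vx_vQ_v\Big)\le\xi\Big\}\ge e^{-CH/\xi^2}.$$

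*Proof.* Choose a basis in which $M$ is diagonal and $M\preceq\operatorname{diag}(\mu)$. Let $h_j$ be the $j$-th term of $H$, and let $t=\max\{i:\mu_i^2\ge i\}$. Since $h_j=j$ for $j\le t$, we have $H\ge1$ and $t^2\le2H$.

For $j>t$, let $r_j$ count the indices $i$ with $\mu_i\mu_j\ge i$. They form an initial segment, and $r_j\le\min\{t,h_j\}$. If $r_j<t$, then
$$\mu_{r_j+1}\mu_j\le\min\{t,h_j\}.\tag{7}$$
Let $Z$ consist of the entries $(i,j)$ with $i\le j\le t$, and those with $j>t$ and $i\le r_j$. Then $|Z|\le H$.

For integers $l$, define
$$I_l=\{i\le t:8^{l-1}<\mu_i\le8^l\},\qquad J_l=\{j>t:r_j+1\in I_l\}.$$
A *tile* is a nonempty product $I_{l-s}\times J_l$ with $s\ge0$. The tiles are disjoint, and there are at most $t^2$ of them. They cover every entry $(i,j)\notin Z$ with $i\le t<j$.

For such a tile, put
$$a=8^{l-s},\qquad b=\max_{j\in J_l}\mu_j,\qquad\sigma_G=\max\{1,2^s\sqrt{ab}\}.$$
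Let $G$ be the diagonal matrix equal to $\sqrt{\sigma_G/a}$ on $I_{l-s}$, to $2^s\sqrt{a/\sigma_G}$ on $J_l$, and to zero elsewhere. Then $\|GMG\|\le\sigma_G$. For any symmetric $E$, the block of $E$ on this tile has norm at most $2^{-s}\|GEG\|$. By (7),
$$\begin{aligned}\sigma_G\operatorname{tr}(GMG)&\le(1+4^sab)|I_{l-s}|+4^sa\sum_{j\in J_l}\mu_j\\&\le(1+8t\,2^{-s})|I_{l-s}|+8\cdot2^{-s}\sum_{j\in J_l}h_j.\end{aligned}$$
At most $t$ sets $J_l$ are nonempty, so the sum over all tiles is at most $t^2+16t^2+16H\le50H$.

If $t<d$, add one more matrix $G$, the projection onto the coordinates $j>t$, with $\sigma_G=\max\{1,\mu_{t+1}\}$. For $j>t$, both $\mu_j$ and $\mu_{t+1}\mu_j$ are at most $h_j$ whenever they equal $\sigma_G\mu_j$. Indeed, $\mu_{t+1}\mu_j<t+1$, and if $\mu_{t+1}<1$ then $\mu_j\le\min\{1,\mu_1\mu_j\}$. So this matrix adds at most $H$ to the sum.

Now define
$$\tau(E)=\frac1{51H}\sum_G\sigma_G\operatorname{tr}(GEG),\qquad N(E)=\max\Big\{|\tau(E)|,\ \max_G\|GEG\|\Big\}.$$
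In particular, $\tau(M)\le1$.

For (a), tiles with the same $s$ have disjoint rows and disjoint columns. Hence the block $i\le t<j$ of $E$ has norm at most $\sum_s2^{-s}N(E)\le2N(E)$. The block $i,j\le t$ vanishes, and the block $i,j>t$ has norm at most $N(E)$.

For (b), either hypothesis gives $\|GQG\|\le2\sigma_G$ and $\tau(Q)\le2$. Apply Lemma 1 to each family $5GQ_vG/\xi$ with $\sigma=10\sigma_G/\xi$, and to the scalars $5\tau(Q_v)/\xi$ with $\sigma=10/\xi$. There are $O(H)$ families, and their values of $T$ sum to $O(H/\xi^2)$. Now apply (G1). □

The next lemma enforces linear constraints by solving for a few coordinates.

**Lemma 3.** *Let $|S|=m$, and let $\Pi$ be a linear map of rank $L$ on $\mathbb R^S$. There are a set $W\subseteq S$ of size $L$, with complement $U$, and a linear map $\iota(x)=(x,\Gamma x)$ from $\mathbb R^U$ onto $\ker\Pi$, such that*
$$\gamma(\iota^{-1}K)\ge\binom mL^{-1/2}\gamma(K)$$
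*for every closed symmetric convex $K\subseteq\mathbb R^S$.*

*Proof.* Keep $L$ independent rows of $\Pi$, and let $W$ index an $L\times L$ minor of largest absolute value. After row operations, $\Pi=[-\Gamma\ \ I]$, and all its $L\times L$ minors have absolute value at most one. By Cauchy–Binet,
$$\det(I+\Gamma^\top\Gamma)=\det(I+\Gamma\Gamma^\top)\le\binom mL.$$
Let $F=\ker\Pi$. Changing variables by $\iota$ and using $\|\iota x\|_2\ge\|x\|_2$ gives
$$\gamma_F(K\cap F)\le\det(I+\Gamma^\top\Gamma)^{1/2}\,\gamma(\iota^{-1}K).$$
Apply (G2). □

Applying these lemmas at all scales measures the set of harmless rounding errors.

**Lemma 4.** *Let $(Q_v)_{v\in S}$ be PSD matrices whose sum has spectrum at most $\nu$. Put*
$$K_S(\eta)=\Big\{r\in[-1,1]^S:\Big\|\sum_vr_vQ_v\Big\|\le\eta\Big\}.$$
*Then*
$$-\ln\operatorname{vol}K_S(\eta)\le C\Big(|S|+\sum_{l\ge0}H(\nu,2^l\eta)\Big).$$

*Proof.* Let $m=|S|\ge1$. Let $l(m)$ be the least $l\ge0$ with $H(\nu,2^l\eta)\le m/2$, and put $s=2^{l(m)}\eta$. We claim that some $W\subseteq S$ with $|W|\le m/2$ satisfies
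$$\operatorname{vol}K_S(\eta)\ge e^{-Cm}\,2^{-m\,l(m)}\operatorname{vol}K_W(\eta),\tag{8}$$
where $K_\emptyset$ has volume one.

If $s>\nu_1$, then $K_S(s)$ is the whole cube, and $W=\emptyset$ works.

Otherwise, rescale so that $s=1$, and apply Lemma 2 to $\sum_vQ_v$. By (G1), the set
$$K=\Big\{x\in[-1,1]^S:N\Big(\sum_vx_vQ_v\Big)\le\tfrac13\Big\}$$
has Gaussian measure at least $e^{-Cm}$. Apply Lemma 3 to the at most $m/2$ constraints that $Z$ imposes on $\sum_vx_vQ_v$. The set $D=\iota^{-1}K$ has volume at least $e^{-Cm}$, and $\iota(D)\subseteq K_S(s)$ by Lemma 2(a).

The map $(x,z)\mapsto\iota(x)+(0,z)$ has determinant one. By convexity, it sends $2^{-l(m)-1}D\times\frac12K_W(\eta)$ into $K_S(\eta)$. This proves (8).

Iterate (8), keeping the same upper bound $\nu$. The successive sizes $m_i$ at least halve, so $\sum_im_i\le2m$. Also,
$$\sum_im_i\,l(m_i)=\sum_{l\ge0}\ \sum_{i:\ m_i<2H(\nu,2^l\eta)}m_i\le4\sum_{l\ge0}H(\nu,2^l\eta).\qquad\square$$

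### C. Integer Exchange Algorithm

Normalize $\eta=1$, write $H=H(\mu,1)\ge1$, and take $Z$ and $N$ from Lemma 2. Algorithm 1 repeatedly removes a constant fraction of the selected nodes. It uses two large universal constants, with $C_1$ fixed first and $C_2$ fixed afterwards.

**Algorithm 1: Integer Exchange**

1. Set $\lambda\leftarrow\mathbf 1$.
2. While $m=|\operatorname{supp}\lambda|>C_2\Phi$, find $y$ as in Lemma 5 and set $\lambda\leftarrow\lambda+y$.
3. Return $\lambda$.

**Lemma 5.** *Let $\lambda\in\mathbb Z^V_{\ge0}$ have support $S$ of size $m>C_2\Phi$, and suppose $N(P(\lambda)-M)\le1$. Put $\xi=C_1\sqrt{\Phi/m}$. There is an integer vector $y$ with $|y_v|\le\lambda_v$ for all $v$ such that*
$$\sum_vy_v=0,\qquad N(P(y))\le2\xi,\qquad\|P(y)\|\le4\xi,$$
*and $y_v=-\lambda_v$ for at least $m/160$ nodes of $S$.*

*Proof.* We take $C_2$ large enough that $\xi\le1$ and $m\ge4H$. Apply Lemma 3 on $\mathbb R^S$ to the constraints that $Z$ vanishes on $P(\lambda\circ x)$ and that $\sum_v\lambda_vx_v=0$. This gives $W$, $U$ and $\iota$, with $L=|W|\le2H$ and $m'=|U|\ge m/2$.

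*The allowed real moves.* Let
$$K=\{x\in\mathbb R^S:N(P(\lambda\circ x))\le\xi,\ \ |x_v|\le1\text{ for }v\in W\},\qquad K'=\iota^{-1}K.$$
By Lemma 2(b), (G1) and Lemma 3,
$$\gamma(K')\ge\binom mL^{-1/2}e^{-CH/\xi^2}.\tag{9}$$

*The allowed rounding errors.* Let
$$R=\Big\{r\in[-1,1]^W:\|P(r)\|\le\xi,\ \ N(P(r))\le\xi,\ \ \Big|\sum_vr_v\Big|\le1\Big\}.$$
Let $\nu$ be the spectrum of $P(\mathbf 1_W)$. This matrix is at most $M$ and has trace at most $2\rho H/n$, so $\nu/2$ is admissible. By (5) and (6),
$$\sum_{l\ge0}H(\nu,2^l\xi)\le\frac4{\xi^2}\sum_{l\ge0}H(\nu/2,2^l)\le\frac{16\Phi}{\xi^2}.$$
Lemma 4 and (G4) thus give Gaussian measure at least $e^{-C\Phi/\xi^2}$ for the cube together with the first condition defining $R$. Lemma 2(b) gives the same bound for the second condition. The third has measure at least $c/\sqrt L$. By (G1) and (G4),
$$\operatorname{vol}(R/4)\ge e^{-C\Phi/\xi^2}.\tag{10}$$
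We have $\Phi/\xi^2=m/C_1^2$ and $L/m\le2/C_2$. So for large $C_1$ and $C_2$, (9) and (10) give
$$\gamma(K')\operatorname{vol}(R/4)\ge e^{-m/100}.$$

*Two pigeonhole steps.* By (G3),
$$\sum_{s\in\{\pm1\}^U}\gamma(s+K')\ge(2/\sqrt e)^{m'}\gamma(K').$$
Hence some point lies in $s+K'$ for at least this many sign vectors $s$.

Map each of these sign vectors to $\frac12\lambda_W\circ\Gamma s$ in the torus $\mathbb R^W/\mathbb Z^W$. The set $R/4$ embeds in the torus. By averaging, some translate of it contains at least a $\operatorname{vol}(R/4)$ fraction of the images, counted with multiplicity.

Since $\ln(2/\sqrt e)>0.19$, at least $e^{0.17m'}$ sign vectors remain. A Hamming ball of radius $m'/40$ has at most $e^{0.12m'}$ points. So two remaining vectors $s,s'$ differ in more than $m'/40\ge m/80$ coordinates.

*The exchange.* Put $x=(s-s')/2\in\{0,\pm1\}^U$. The first pigeonhole step gives $x\in K'$. The second gives $r\in R/2$ such that
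$$y=\lambda\circ\iota(x)-r$$
is an integer vector, where $r$ is extended by zero outside $W$.

On $U$, we have $y_v\in\{0,\pm\lambda_v\}$. On $W$, we have $|y_v|\le\lambda_v+1/2$, and hence $|y_v|\le\lambda_v$. The integer $\sum_vy_v=-\sum_vr_v$ has absolute value at most $1/2$, so it is zero.

The triangle inequality gives $N(P(y))\le2\xi$. Since $Z$ vanishes on $P(\lambda\circ\iota(x))$, Lemma 2(a) gives $\|P(y)\|\le3\xi+\xi$. Finally, one of $y$ and $-y$ cancels at least $m/160$ weights. □

*Proof of Theorem 1(a).* Each iteration keeps the weights nonnegative and integral, preserves their sum, and multiplies the support size by at most $159/160$. The values of $\xi$ over any initial run of iterations therefore sum to at most
$$\frac{C_1/\sqrt{C_2}}{1-\sqrt{159/160}}\le\frac14,$$
once $C_2$ is large. By induction, $N(P(\lambda)-M)\le1/2$ throughout, so Lemma 5 always applies. At termination, $\|P(\lambda)-M\|\le1$ and the support has size at most $\min\{n,C_2\Phi\}$. □

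**Remarks:** The upper bound also covers the loss with negative samples in Eq. (5) of [1]. That loss is $\operatorname{tr}(\theta^\top(P_v-P'_v)\theta)$, where $P'_v$ is a PSD second-moment matrix of differences between views and negatives. Applying Theorem 1(a) to $P_v\oplus P'_v$, with its own spectrum and trace bound, gives gradient error at most $4\eta$.

### D. Time Complexity

The pigeonhole steps in Lemma 5 do not give an efficient algorithm. They can be avoided when $n$ is large.

We use the following theorem of Rothvoss [18], in its real-arithmetic model with convex optimization. There is a universal $\delta>0$ with this property. Let $F\subseteq\mathbb R^m$ be a subspace of dimension at least $(1-\delta)m$, and let $K\subseteq F$ be symmetric and convex with $\gamma_F(K)\ge e^{-\delta m}$. Then a randomized polynomial-time algorithm finds a point of $K\cap[-1,1]^m$ with at least $\delta m$ coordinates in $\{\pm1\}$.

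**Theorem 2.** *Let $0<\eta\le\mu_1$ and $H=H(\mu,\eta)$, and suppose $n\ge C\rho\sqrt H/\eta$. Given the matrices $P_v$, weights as in Definition 1 with $O(H)$ nonzero entries can be found in expected time polynomial in $n$ and $d$.*

*Proof.* Normalize $\eta=1$. Run Algorithm 1 with real weights $w$, using $H$ in place of $\Phi$. In each iteration, let $F$ be the kernel of the constraints in Lemma 5, and let
$$K=\{x\in F:N(P(w\circ x))\le\xi\}.$$
The seminorm $N$ is explicit. Lemma 2(b) and (G2) verify the hypotheses of Rothvoss's theorem when $C_1$ and $C_2$ are large.

Replacing $w$ by $w\circ(\mathbf 1\pm x)$, with the better sign, removes a $\delta/2$ fraction of the support and adds error at most $3\xi$. The geometric sum above yields $k=O(H)$ real weights with sum $n$ and error at most $1/2$.

Now apply pipage rounding [19]. Take two fractional weights and move them in opposite directions until one becomes an integer. Choose the direction whose matrix increment has nonpositive Frobenius inner product with the accumulated rounding error.

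Since $\|P_u-P_v\|_F^2\le2\rho^2$, each move adds at most $2\rho^2/n^2$ to the squared Frobenius error. After at most $k$ moves all weights are integers, and the added error is at most $\rho\sqrt{2k}/n\le1/2$. □

## IV. Hard Views

We now prove Theorem 1(b). Every instance below has $P_v=x_vx_v^\top$ with $\|x_v\|_2^2\le\rho=4\epsilon^2$. It is realized on an edgeless graph, where $\mathbf A_n=I$, by the fixed views $\mathbf X[v]\pm x_v^\top/2$. We use only the fact that the operator norm bounds the Euclidean norm of every row.

### A. A Common Construction

Fix a spectrum $\nu$. For $j\ge2$, let $r_j$ count the indices $i<j$ with $\nu_i\nu_j\ge i$. Let $\mathcal E=\{(i,j):i\le r_j\}$, so that $|\mathcal E|\le H(\nu,1)$. For an edge $f=(i,j)\in\mathcal E$, put $t_f=\nu_i\nu_j/r_j\ge1$.

Given positive numbers $\omega_f$, let $q_f$ be $\omega_f$ divided by the total of $\omega$ over the edges in row $i$. Define
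$$z_f=\tfrac12\sqrt{q_f\nu_i}\;e_i+\tfrac12\sqrt{\nu_j/r_j}\;e_j.$$
The inequality $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$ gives
$$\sum_fz_fz_f^\top\preceq\operatorname{diag}(\nu),\qquad\sum_f\|z_f\|_2^2\le\tfrac12\sum_j\nu_j.\tag{11}$$
Only $z_fz_f^\top$ has a nonzero entry at position $f$, and this entry equals $\frac14\sqrt{q_ft_f}$.

### B. The Spectral Term

**Proposition 1.** *If $n\ge d$ and $\sum_j\mu_j\le\rho$, then $\mathcal K\ge c\min\{n,H(\mu,\eta)\}$.*

*Proof.* Let $s$ be the least number with $s\ge6\eta$ and $H(\mu,s)\le n/2$. By continuity and (5),
$$H(\mu,s)\ge\min\{n/2,\ H(\mu,\eta)/36\}.$$
Rescale so that $s=1$. Then $\eta\le1/6$.

Use the construction with $\nu=\mu$ and $\omega_f=1$. Let $J=\{j\ge2:\mu_1\mu_j<1\}$, $T=\sum_{j\in J}\mu_j$ and $H_0=\mu_1T$. The $j$-th term of $H(\mu,1)$ is at most $r_j+1\le2r_j$ when $r_j\ge1$, and equals $\mu_1\mu_j$ when $j\in J$. Hence
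$$H(\mu,1)\le1+2|\mathcal E|+H_0.$$
Since $\mathcal K\ge1$, it suffices to prove $\mathcal K\ge|\mathcal E|/2$ and $\mathcal K\ge H_0/4$. We may assume in each case that the right side is positive.

For the first bound, let $\zeta=\sum_f\|z_f\|_2^2$. Give edge $f$ a total of $n_f=\lceil n\|z_f\|_2^2/(2\zeta)\rceil$ nodes, each with vector $\sqrt{n/n_f}\,z_f$. This uses at most $n/2+|\mathcal E|\le n$ nodes, and the others get the zero vector. By (11), the squared lengths are at most $2\zeta\le\rho$, and $M\preceq\operatorname{diag}(\mu)$.

An edge with no selected node contributes at least $q_f/16$ to the squared norm of its row of the error. Since $\eta^2\le1/36$, fewer than half the edges of each row can be missed.

For the second bound, choose nonnegative integers $n_j\le2n\mu_j/T$, for $j\in J$, with sum $n$. This is possible because $\sum_{j\in J}\lfloor2n\mu_j/T\rfloor\ge2n-d\ge n$. Give $n_j$ nodes the vector
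$$\sqrt{\mu_1/2}\;e_1+\sqrt{T/4}\;e_j.$$
The trace and spectrum conditions again hold. Put $p_j=n_j/n<2/H_0$, and let $w_j$ be the selected weight of type $j$ divided by $n$. The first row of the error has squared norm at least $(H_0/8)\sum_j(w_j-p_j)^2$.

Suppose that $k\le H_0/4$ nodes are selected. Their types have total $p$-mass at most $1/2$ and total $w$-mass one. By Cauchy–Schwarz, $\sum_j(w_j-p_j)^2\ge1/(4k)\ge1/H_0$. The squared error is then at least $1/8>\eta^2$. □

### C. The Integrality Term

We adapt the binary example of [14]. For $\ell\ge1$, put $a_i=2^\ell+2^{i-1}$ for $1\le i\le\ell$. Then
$$\sum_ia_i=(\ell+1)2^\ell-1\le4^\ell.$$

The only solution of $\sum_i\lambda_ia_i=\sum_ia_i$ in nonnegative integers is $\lambda=\mathbf 1$. To see this, note that $\sum_i\lambda_i\le\ell$, since otherwise the left side is too large. Also $\sum_i\lambda_i2^{i-1}\equiv-1\pmod{2^\ell}$, so this sum has at least $\ell$ binary ones. A sum of at most $\ell$ powers of two has $\ell$ binary ones only if there are exactly $\ell$ summands and they are distinct.

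Consequently, with $\pi_i=a_i/\sum_{i'}a_{i'}$,
$$\Big|\sum_i(\lambda_i-1)\pi_i\Big|\ge4^{-\ell}\qquad\text{for all }\lambda\in\mathbb Z_{\ge0}^\ell\setminus\{\mathbf 1\}.\tag{12}$$

**Proposition 2.** *If $H=H(\mu,\eta)\le n$ and $\nu$ is admissible, then $\mathcal K\ge c\min\{n,\Lambda(\nu,\eta)\}-CH$.*

*Proof.* Normalize $\eta=1$. Scaling $\nu$ down preserves admissibility, so by continuity we may assume $0<\Lambda=\Lambda(\nu,1)\le n$. In particular, $H\ge1$.

For $j\ge2$, the $(j,j)$ term of (3) is at most the $(1,j)$ term. So either the off-diagonal terms sum to at least $\Lambda/3$, or the $(1,1)$ term is at least $\Lambda/3$.

In the first case, use the common construction with $\omega_f=1+\log t_f$. In the second case, use the single edge $f=(1,1)$, with
$$z_f=\tfrac12\sqrt{\nu_1}\,e_1,\qquad q_f=1,\qquad t_f=\nu_1^2,\qquad\omega_f=1+\log t_f.$$
This edge also satisfies (11) and has entry $\frac14\sqrt{q_ft_f}$. Let $\Omega=\sum_f\omega_f$. Since $\sum_{i\le r}\log(r/i)\le r\log e$, both cases give
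$$\Lambda/3-H\le\Omega\le\Lambda+H.$$

Put $\kappa_f=\max\{1,n\|z_f\|_2^2/\rho\}$. By (11) and admissibility,
$$\sum_f\log\kappa_f\le(\log e)\,\frac n\rho\sum_f\|z_f\|_2^2\le H.$$
Define
$$\ell_f=\max\Big\{0,\Big\lfloor\frac{\log t_f-2\log\kappa_f-6}4\Big\rfloor\Big\}.$$
Then $(\omega_f-2\log\kappa_f-11)/4\le\ell_f\le\omega_f/4$. Hence
$$\frac{\Omega-13H}4\le\sum_f\ell_f\le\frac\Omega4\le n.$$

For each edge with $\ell_f\ge1$, create $\ell_f$ nodes with matrices $\pi_i\,nz_fz_f^\top/\kappa_f$, using the numbers $\pi_i$ for $\ell=\ell_f$. Give all other nodes the zero matrix. Each trace is at most $\rho$, and $M\preceq\operatorname{diag}(\nu)\preceq\operatorname{diag}(\mu)$.

Consider integer weights with error at most one. Call an edge *changed* if one of its nodes has weight different from one. By (12), the error at the position of a changed edge is at least
$$\frac{\sqrt{q_ft_f}}{4\kappa_f4^{\ell_f}}\ge2\sqrt{q_f}.$$
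So the changed edges of each row satisfy $\sum q_f\le1/4$. In total they have $\sum\omega_f\le\Omega/4$, and therefore contain at most $\Omega/16$ nodes.

All nodes of the other edges are selected. The support thus has size at least $3\Omega/16-13H/4\ge\Lambda/16-4H$. □

*Proof of Theorem 1(b).* If $H>n$, Proposition 1 suffices. Otherwise, add a large constant multiple of the bound in Proposition 1 to the bound in Proposition 2, with $\nu$ attaining the maximum in (4). This gives $C\mathcal K\ge H+\min\{n,\Lambda(\nu,\eta)\}\ge\min\{n,\Phi\}$. □

## V. Consequences

### A. The Optimal Bound under the Original Hypothesis

**Corollary 1.** *Assume only that all views are within $\epsilon$ of the original aggregated features, and put $\rho=4\epsilon^2$. For $n\ge d$ and $0<\eta\le\rho$, the worst-case number of integer-weighted nodes needed for gradient error $2\eta$ is*
$$\Theta\left(\min\left\{n,\ \frac{\rho^2}{\eta^2},\ \frac{\rho\sqrt d}\eta,\ d^2\log\Big(2+\frac{\rho\sqrt d}{n\eta}\Big)\right\}\right).$$

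*Proof.* Normalize $\rho=1$.

For the upper bound, let $\mu$ be the spectrum of $M$ with $\mu_1$ replaced by $\max\{\mu_1,\eta\}$. Then $\sum_j\mu_j\le2$ and $i\mu_i\le2$. Bounding each minimum in (2) by either argument, or by their geometric mean, gives
$$H\le\min\{d^2,\ 4/\eta^2,\ 2\sqrt d/\eta\}.$$
We may assume $\beta=H/n\le1$. Comparison with an integral gives
$$\sum_{i\le d}\log_+(y/i)\le Cd\log(1+y/d)\le C'y.$$
For admissible $\nu$, the bound $\nu_i\le1$ therefore yields $\Lambda(\nu,\eta)\le C/\eta^2$. The bound $\nu_i\le\beta/i$ and concavity yield
$$\Lambda(\nu,\eta)\le2\sum_{j}\sum_{i}\log_+\frac{\sqrt{\beta\nu_j}}{i\eta}\le Cd^2\log\Big(1+\frac\beta{d^{3/2}\eta}\Big).$$
Now use $\beta\le1$ and $\beta\le d^2/n$, and apply Theorem 1(a).

For the lower bound, apply Theorem 1(b) in three ranges.

- If $\eta\ge d^{-1/2}$, take $\mu_1=1/2$ and $\mu_j=1/(2d)$ for $j>1$. Then $H\ge1/(4\eta^2)$.
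- If $d^{-3/2}\le\eta<d^{-1/2}$, put $r=\lceil1/(\eta\sqrt d)\rceil$. Take $\mu_j=1/(2r)$ for $j\le r$, and $\mu_j=1/(2d)$ otherwise. For $j\ge d/2$, the choice $i=\min\{r,j\}$ contributes at least $r/16$. So $H\ge\sqrt d/(32\eta)$.
- If $\eta<d^{-3/2}$, take $\mu_j=1/d$, so that $H=d(d+1)/2$. If $H>n$ we are done. Otherwise $\nu_j=H/(nd)$ is admissible, and $\Lambda(\nu,\eta)\ge2H\log_+\big(\sqrt d/(2n\eta)\big)$. □

Inverting this bound gives the optimal worst-case value of (1) with $k$ nodes:
$$\begin{cases}\Theta\big(\epsilon^2\min\{k^{-1/2},\sqrt d/k\}\big),&k\le c\min\{n,d^2\},\\[2pt]\epsilon^2\,\dfrac{\sqrt d}n\,2^{-\Theta(k/d^2)},&Cd^2\le k\le cn.\end{cases}$$
The guarantee of [1] is at least $32\epsilon^2$ for every $k$.

### B. A Spiked Spectrum

Let $n\ge d\ge2$, $\mu=(1,1/d,\dots,1/d)$, $\rho=2$ and $\eta=1/d$. Then $H=d$, and an admissible spectrum has sum at most $2d/n$.

Only terms with $i=1$ contribute to $\Lambda$. By concavity, they sum to at most $2\log d+d\log(1+4d^3/n^2)$. The admissible choice $\nu_1=d/n$ and $\nu_j=1/n$ for $j>1$ gives at least $(d-1)\log_+(d^3/n^2)$. Therefore
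$$\mathcal K=\Theta\big(\min\{n,\ d\log(2+d^3/n^2)\}\big).$$

The earlier bounds in Tab. I give $O(d^{3/2})$ or $O(d^2)$ here, even with real weights. For $n\ge Cd^{3/2}$, Theorem 2 finds the optimal $\Theta(d)$ nodes in polynomial time. For $n$ near $d^{5/4}$, integer weights require $\Theta(d\log d)$ nodes in the worst case.

## VI. Conclusion

For the linearized encoder analyzed in E²GCL, we determined the worst-case size of an integer-weighted gradient coreset, up to universal constants, as a function of the accuracy, the number of nodes, the view radius and the view spectrum. The selector needs the second moments of the view differences. We have not optimized the constants or evaluated the selector empirically. Two questions remain open: attaining the optimal size in polynomial time outside the range of Theorem 2, and extending the characterization to nonlinear encoders.
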